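# Learning a Poisson Fraction of the Single-Antenna Uplink NOMA Capacity Region Without Coordination, with a Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bandit algorithms for self-organizing networks usually assume that interference depends only on the number of access points (APs) sharing a channel. This paper removes that assumption for an uplink with non-orthogonal multiple access (NOMA) and a single-antenna receiver. Each AP chooses up to $N$ channels, its transmit powers, and its position in an ideal successive interference cancellation (SIC) order. It observes only its own rates. The fading is i.i.d. over time, with an unknown and arbitrary joint law, and received SNRs are at most $s$. We give a rule, run separately by each AP, that attains the fraction

$$\alpha(s)=\frac{\mathbb E\log(1+sZ)}{\log(1+s)}\ \ge\ 1-\frac1e,\qquad Z\sim\mathrm{Poisson}(1),$$

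of the whole capacity region available to a coordinator who knows the fading law but not the current fading. After $T$ timeslots, the mean shortfall per AP is $\mathcal O(T^{-1/3})$, with a constant independent of the number of APs. Unless $\mathrm{NP}=\mathrm{RP}$, no larger fraction can be guaranteed on this class of channels in polynomial time, even by such a coordinator. The hard instances have correlated fading. If at most $\beta$ APs can be decoded on a channel and APs are told its occupancy, the same fraction is approached as $\beta$ grows.

**Index Terms**—Uncoordinated channel and power allocation, multi-player bandits, NOMA, capacity region, hardness of approximation.

## I. Introduction

In a self-organizing network, APs select their radio resources without a planner. NOMA lets several of them share a channel, the receiver separating their signals by SIC. The rate of an AP then depends on which APs join it, on their powers, and on the decoding order. A basic question is how much of the capacity of the coordinated network such APs can learn to use, and how quickly.

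The multi-player multi-armed bandit (MAB) framework is a common approach to this question [1]. In [2], the dynamics of [3] are used to learn an optimal channel assignment when collisions give zero reward. Non-zero rewards on collision are treated in [4]. Youssef, Veeravalli, Farah, Abdel Nour and Douillard [5] bring this approach to NOMA. They allow several channels per AP, add a power allocation stage, and obtain a regret of $\mathcal O(\log^{2+\delta}T)$. They point out that rewards should depend on the identity of each interferer, but set this aside because the number of reward values would be combinatorial. Their channel rewards depend only on occupancy, and their regret constant involves the mixing time of a Markov chain on joint actions. Other distributed approaches include equilibria of channel selection games [6] and auctions run through carrier sensing [7].

The sum rate under SIC is submodular, so work on distributed submodular maximization is also relevant. Marginal-contribution utilities guarantee half of the optimum [8]. Designed utilities raise this to $1-1/e$ for coverage [9]. They give $1-c/e$, where $c$ is the curvature, when welfare depends only on occupancies [10]. For general submodular objectives, $(1-e^{-c})/c$ is obtained in [11] by agents who exchange their strategies over a connected graph. For NOMA the curvature can approach one as APs are added, at any SNR, so these ratios tend to $1-1/e$. Centrally, concave functions of occupancies can be maximized to within a Poisson ratio, and this is tight [12], [13]. All of these guarantees concern one scalar objective, and none ensures a rate to an individual AP.

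In this paper, we study the identity-dependent model left aside in [5], with channels, powers and SIC positions learned together. The contributions are as follows.

- For a single-antenna receiver with ideal SIC, and bounded fading that is i.i.d. over time, we give an algorithm that attains $\alpha(s)$ times the capacity region (Theorem 1). It needs no messages between APs, identifiers, occupancy feedback, or knowledge of the number of APs. It covers individual rate targets, concave utilities and energy costs.
- The time needed for a given additive accuracy per AP does not depend on the number of APs. It is nearly linear in the number of channel–power pairs.
- Under the rule of [5] that a channel with more than $\beta$ APs is lost, and with occupancy feedback, the additional loss vanishes as $\beta$ grows (Theorem 2). This bound is not informative for small $\beta$.
- For every rational $s$ and every $N$, exceeding $\alpha(s)$ by a constant is NP-hard when the fading may be correlated across APs (Theorem 3).

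The new ingredient is Lemma 1. It shows that an AP should value a channel by the rate it would have received if an independent copy of itself had also been transmitting. This quantity can be computed from the AP's own rate. A second observation is that SIC carries this scalar inequality over to the whole capacity region.

Several tools are borrowed. Concavity under Poisson randomization is from [14]. A marginal value taken against a random set that may already contain the element appears in the continuous greedy algorithm [15]. The relation between weights and decoding orders is from [16]. The two learning updates follow [17]–[19]. The hardness proof adapts the gadget of [20], as developed in [12], [13], and is in the spirit of the welfare reduction in [21].

Section II gives the model and Section III the algorithm. Sections IV and V prove the guarantee. Section VI treats the decoding limit, Section VII gives the converse, and Section VIII concludes.

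## II. System Model

Consider $K$ APs transmitting to a single-antenna receiver over $M$ orthogonal channels, in synchronized timeslots. Logarithms are natural. Let $h^t_{k,m}\ge0$ be the power gain of AP $k$ on channel $m$ at timeslot $t$, divided by the noise power. The matrices $h^t$ are i.i.d. over time. Their law is unknown, and their entries may be correlated in any way. The index $t$ is omitted when it is clear.

AP $k$ has positive transmit powers $P_{k,1},\dots,P_{k,L}$, and $P_{k,0}=0$ denotes silence. We assume that

$$g_{k,m,l}:=P_{k,l}h_{k,m}\le s\quad\text{almost surely},$$

and write $B=\log(1+s)$.

### A. Uncoordinated Channel and Power Allocation

Let $d=M(L+1)$. An action $a_k\in\{0,1\}^d$, indexed by pairs $(m,l)$, selects $N\le M$ distinct channels and one index $l\in\{0,\dots,L\}$ on each. The convex hull of the actions is

$$\mathcal X=\Big\{x\ge0:\ \sum_l x(m,l)\le1\ \ \forall m,\quad \sum_{m,l}x(m,l)=N\Big\}.$$

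Any $x\in\mathcal X$ is the mean of a random action: draw $N$ channels by systematic sampling with probabilities $\sum_lx(m,l)$, then draw $l$ in proportion to $x(m,l)$. The received SNR of AP $k$ on channel $m$ is $Y_{k,m}=\sum_la_k(m,l)g_{k,m,l}$.

Each AP also places a *level* $\theta_k\in[0,1]$ in its preamble. The receiver decodes in increasing order of level and breaks ties arbitrarily. The resulting rates are

$$R_{k,m}=\log\Big(1+\frac{Y_{k,m}}{1+\sum_{j\text{ decoded after }k}Y_{j,m}}\Big),\qquad R_k=\sum_mR_{k,m}\le NB. \tag{1}$$

We assume ideal link adaptation. The receiver computes $R_{k,m}$ from pilots and returns it to AP $k$, which codes at that rate. This is the only feedback. The level replaces the SINR level of [5], where the decoding position is tied to a ladder of received powers. Until Section VI, the number of decoded APs is not limited.

### B. Objective and Benchmark

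AP $k$ has a private utility $u_k:[0,NB]\to\mathbb R$, which is concave, nondecreasing and 1-Lipschitz. It also has private costs $c_k(m,l)\in[0,B]$, with $c_k(m,0)=0$, such as a price on energy. With $\bar R_k=\frac1T\sum_{t\le T}R_k^t$, the performance measure is

$$J_T=\mathbb E\sum_k\Big[u_k(\bar R_k)-\frac1T\sum_{t\le T}\langle c_k,a_k^t\rangle\Big].$$

A *schedule* $\mathbf a$ is a random joint action that is independent of $h$. It may correlate the APs arbitrarily. For a set $U$ of APs, let

$$C_U(\mathbf a)=\sum_m\mathbb E\log\Big(1+\sum_{k\in U}Y_{k,m}\Big).$$

The schedule *supports* $r\in\mathbb R_+^K$ if $\sum_{k\in U}r_k\le C_U(\mathbf a)$ for every $U$. The set $\mathcal C$ of supported vectors is the ergodic capacity region with time sharing and channel knowledge at the receiver [16]. It contains the mean rates of every coordinator that chooses actions before seeing the current fading, whatever its decoding order. The sum capacity is $C_\Sigma=\max_{\mathbf a}C_{[K]}(\mathbf a)$, and it is attained by a deterministic joint action.

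For $y\in\mathcal X^K$, let $Z_{k,m,l}\sim\mathrm{Poisson}(y_k(m,l))$ be independent of each other and of $h$, and define

$$\Phi_U(y)=\sum_m\mathbb E\log\Big(1+\sum_{k\in U}\sum_lZ_{k,m,l}\,g_{k,m,l}\Big).$$

We call $(y,r)$ a *Poisson pair* if $r\ge0$ and $\sum_{k\in U}r_k\le\Phi_U(y)$ for every $U$. By subadditivity of $\log(1+\cdot)$, this implies $r_k\le NB$. The Poisson variables serve only in the analysis, and no AP ever exceeds its allowed powers.

## III. Proposed Solution

### A. Proposed Algorithm

Each AP keeps a vector $x\in\mathcal X$ and a weight $w\in[0,1]$. The weight is its usual level, and it rises when the AP receives less than it demands. The demand at weight $w$ is any

$$\rho(w)\in\arg\max_{r\in[0,NB]}\{u(r)-wr\}.$$

Fix an accuracy parameter $\epsilon\in(0,1]$ and set

$$\gamma=\frac{\epsilon N}{d},\qquad \kappa=\frac{\epsilon}{NB},\qquad H=2B.$$

A *move* consists of an action $a$ with mean $x$ and an independently drawn level $\theta$. With probability $1-\epsilon$, the level is $w$. Otherwise the move is a *probe*, and the level is uniform on $[0,w]$.

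**Algorithm 1** (run by each AP, with the index $k$ omitted)

Initialize $x(m,l)=N/d$ for all $(m,l)$, and $w=1$. At each timeslot:

1. Draw a move $(a,\theta)$, transmit, and receive the rates $R_m$ on the channels used. Let $R$ be their sum.

2. If the move is a probe, draw an independent move $(a',\theta')$ from the same law. This *twin* is not transmitted. For each $(m,l)$ with $a(m,l)=1$:

   - Let $P'$ be the twin's power on channel $m$ if $\theta'>\theta$, and $P'=0$ otherwise.
   - If $l=0$, set $v=0$. Otherwise, with $\sigma=e^{R_m}-1$, set
   $$v=\log\Big(1+\frac{\sigma}{1+\sigma P'/P_l}\Big). \tag{2}$$
   - Form the loss $\ell(m,l)=B-wv+c(m,l)\in[0,H]$.
   - Multiply $x(m,l)$ by $\exp\!\big(-\frac{\gamma}{x(m,l)+\gamma}\cdot\frac{\ell(m,l)}{H}\big)$.

   Then project $x$ onto $\mathcal X$ in relative entropy.

3. Replace $w$ by the point of $[0,1]$ closest to $w+\kappa(\rho(w)-R)$.

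The projection multiplies the entries of channel $m$ by $\min\{\chi,1/\sum_lx(m,l)\}$, with $\chi$ chosen to make the total equal to $N$. A timeslot thus costs $\mathcal O(d\log d)$ arithmetic operations and one evaluation of $\rho$. The algorithm has no epochs and keeps no timeslot counter.

### B. Role of the Twin

Take $N=L=1$, equal weights and no fading. AP 1 has SNR $s$ on channels 1 and 2. AP 2 has SNR $s$ on channel 1 and SNR 1 on channel 3. If they occupy channels 1 and 3, no unilateral change increases the sum rate. For large $s$, that rate is only about half of the optimum.

With the twin, AP 1 values its current channel at about $\log(1+s/(1+s))<\log2$, while it values channel 2 at $\log(1+s)$. It therefore shifts probability to channel 2 and makes room for AP 2.

## IV. Regret Analysis

We use the identity

$$\log(1+z)=\int_0^\infty(1-e^{-\tau z})\,\mu(d\tau),\qquad \mu(d\tau)=\frac{e^{-\tau}}{\tau}\,d\tau,\quad z\ge0. \tag{3}$$

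Let $\mathbb E_t$ denote expectation given everything before timeslot $t$, and set

$$T_0=\frac dN\log\frac dN.$$

Since $d\ge2N$, we have $T_0>1$.

### A. Regret in One Timeslot

**Lemma 1.** *Let $X_1,\dots,X_K$ be independent, bounded and nonnegative, with sum $I$. For $z\ge0$, define the deterministic function*

$$D(z)=\mathbb E\log\Big(1+\frac z{1+I}\Big).$$

*Let $z_1,\dots,z_n\ge0$, and let $Z_i\sim\mathrm{Poisson}(y_i)$ be independent. Then*

$$\mathbb E\log\Big(1+\sum_iZ_iz_i\Big)\le\mathbb E\log(1+I)+\sum_iy_iD(z_i)-\sum_k\mathbb E\,D(X_k). \tag{4}$$

*Proof.* Fix $\tau>0$ and put

$$q_k=\mathbb E[1-e^{-\tau X_k}],\quad \lambda=\sum_kq_k,\quad Q=\prod_k(1-q_k),\quad \nu=\sum_iy_i(1-e^{-\tau z_i}).$$

By independence, $\mathbb Ee^{-\tau I}=Q$. By (3), the four terms of (4) are the $\mu$-integrals of $1-e^{-\nu}$, $1-Q$, $Q\nu$ and $Q\lambda$, respectively. It therefore suffices to show that $Q(1+\lambda-\nu)\le e^{-\nu}$. Since $0\le Q\le e^{-\lambda}$,

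$$Q(1+\lambda-\nu)\le Qe^{\lambda-\nu}\le e^{-\nu}.\qquad∎$$

In the last term of (4), $X_k$ is valued against interference that includes an independent copy of $X_k$. The twin supplies that copy.

Fix a timeslot. For $\theta\in[0,1]$, define

$$I_m(\theta)=\sum_jY_{j,m}\mathbf 1\{\theta_j>\theta\},\qquad D_k^\theta(m,l)=\mathbb E_t\log\Big(1+\frac{g_{k,m,l}}{1+I_m(\theta)}\Big),$$

and let $V_k=\int_0^{w_k}D_k^\theta\,d\theta$. The entries of $V_k$ lie in $[0,B]$.

**Lemma 2.**

*(a) Given the past, and given that AP $k$ probes and selects $(m,l)$, the mean of $w_kv$ is $V_k(m,l)$.*

*(b) For every Poisson pair $(y,r)$,*

$$\sum_kw_kr_k\le\sum_kw_k\,\mathbb E_tR_k+\sum_k\langle V_k,y_k-x_k\rangle+\epsilon KNB. \tag{5}$$

*Proof.* (a) The claim is trivial if $w_k=0$ or $l=0$. Otherwise the probe level $\theta$ is uniform on $[0,w_k]$, and ties with it have probability zero. Equations (1) and (2) give

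$$v=\log\Big(1+\frac{g_{k,m,l}}{1+\sum_{j\ne k}Y_{j,m}\mathbf 1\{\theta_j>\theta\}+P'h_{k,m}}\Big).$$

The twin has the law of an unconditioned move of AP $k$, and it is independent of $h$ and of all actual moves. Hence, for each fixed $\theta$, the mean of $v$ is $D_k^\theta(m,l)$. Averaging over $\theta$ proves (a).

(b) Fix $\theta\in[0,1)$ and let $U(\theta)=\{k:w_k>\theta\}$. Given the past and $h$, the variables $X_k=Y_{k,m}\mathbf 1\{\theta_k>\theta\}$ are independent. They vanish for $k\notin U(\theta)$. For $k\in U(\theta)$, the event $\theta_k>\theta$ has probability at least $1-\epsilon$ and is independent of $a_k$.

Apply Lemma 1 with the points $g_{k,m,l}$ and intensities $y_k(m,l)$, for $k\in U(\theta)$. Averaging over $h$ and summing over $m$ gives

$$\sum_{k\in U(\theta)}r_k\le\Phi_{U(\theta)}(y)\le\sum_m\mathbb E_t\log(1+I_m(\theta))+\sum_{k\in U(\theta)}\langle D_k^\theta,\,y_k-(1-\epsilon)x_k\rangle. \tag{6}$$

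The APs with level above $\theta$ are decoded last, so their rates telescope:

$$\sum_m\log(1+I_m(\theta))=\sum_{k:\theta_k>\theta}R_k.$$

The integral of this expression over $\theta$ is $\sum_k\theta_kR_k\le\sum_kw_kR_k$. Integrating (6) and using $\langle V_k,x_k\rangle\le NB$ yields (5). ∎

The same pair $(y,r)$ works for all weight vectors. This is why the weights can be learned at the same time as the actions.

### B. Regret of the Action Update

Let $\bar\ell^t_k(m,l)$ be the mean loss given the past, and given that AP $k$ probes and selects $(m,l)$. By Lemma 2(a), $\bar\ell_k=B\mathbf 1-V_k+c_k$. The entries of both $x_k$ and $y_k$ sum to $N$, so

$$\langle V_k,y_k-x_k\rangle=\langle\bar\ell_k,x_k-y_k\rangle+\langle c_k,y_k-x_k\rangle. \tag{7}$$

**Lemma 3.** *For any $H>0$, any losses in $[0,H]$, and any fixed $y_k\in\mathcal X$,*

$$\frac1T\,\mathbb E\sum_{t\le T}\langle\bar\ell^t_k,x^t_k-y_k\rangle\le NH\Big(\frac{3\epsilon}2+\frac{T_0}{\epsilon^2T}\Big).$$

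*Proof.* See Appendix A. ∎

### C. Regret of the Weight Update

**Lemma 4.** *For every $r_k\in[0,NB]$, on every sample path,*

$$\frac1T\sum_{t\le T}w_k^t(R_k^t-r_k)\le u_k(\bar R_k)-u_k(r_k)+NB\Big(\frac\epsilon2+\frac1{2\epsilon T}\Big).$$

*Proof.* See Appendix B. ∎

### D. Regret of the Proposed Technique

**Theorem 1.** *In the model of Section II, let every AP run Algorithm 1 with the same $\epsilon$. For $T\ge1$, define*

$$\mathcal E_T=KNB\Big(5\epsilon+\frac{3T_0}{\epsilon^2T}\Big).$$

*Then every Poisson pair $(y,r)$ satisfies*

$$J_T\ge\sum_k\big[u_k(r_k)-\langle c_k,y_k\rangle\big]-\mathcal E_T. \tag{8}$$

*In particular, for every schedule $\mathbf a$ and every vector $r$ that it supports,*

$$J_T\ge\sum_k\big[u_k(\alpha(s)r_k)-\mathbb E\langle c_k,\mathbf a_k\rangle\big]-\mathcal E_T. \tag{9}$$

*For $T\ge T_0$, the choice $\epsilon=(T_0/T)^{1/3}$ gives $\mathcal E_T=8KNB\,(T_0/T)^{1/3}$.*

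*Proof.* Substitute (7) into (5) and use $\mathbb E_ta_k=x_k$:

$$\sum_k\big[\langle c_k,\mathbb E_ta_k\rangle-\langle c_k,y_k\rangle\big]\le\sum_kw_k(\mathbb E_tR_k-r_k)+\sum_k\langle\bar\ell_k,x_k-y_k\rangle+\epsilon KNB. \tag{10}$$

Average over $t$ and take expectations. Apply Lemma 3 with $H=2B$, and Lemma 4. This gives (8) with an error of at most

$$KNB\Big(\epsilon+3\epsilon+\frac{2T_0}{\epsilon^2T}+\frac\epsilon2+\frac1{2\epsilon T}\Big)\le\mathcal E_T.$$

By Lemma 5 below, $(\mathbb E\mathbf a,\alpha(s)r)$ is a Poisson pair, which gives (9). ∎

For a prescribed $\epsilon$, the horizon need not be known. The error per AP is at most $8\epsilon NB$ for all $T\ge T_0/\epsilon^3$, whatever the value of $K$.

**Corollary 1.** *Suppose that the costs are zero.*

*(a) Let $r^\circ\in\alpha(s)\,\mathcal C$ be a vector of rate targets, and let $u_k(r)=\min\{r,r_k^\circ\}$. Each AP thus needs only its own target. Then*

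$$\mathbb E\sum_k(r_k^\circ-\bar R_k)^+\le\mathcal E_T.$$

*(b) If $u_k(r)=r$ for all $k$, then $\mathbb E\sum_k\bar R_k\ge\alpha(s)C_\Sigma-\mathcal E_T$.*

*(c) In case (b), suppose that under some optimal joint action, no AP ever supplies more than a fraction $1/\lambda$ of the received signal power on a channel. Then*

$$\mathbb E\sum_k\bar R_k\ge(1-e^{-\lambda})C_\Sigma-\frac{3M}\lambda-\mathcal E_T.$$

*Proof.* Part (a) is (9). For (b) and (c), let $a^*$ be the optimal joint action, and set $r_k=\Phi_{[k]}(a^*)-\Phi_{[k-1]}(a^*)$. This is the mean rate of AP $k$ in the Poisson system when APs $1,\dots,k-1$ interfere with it. Removing the interferers outside a set $U$ can only increase these rates, so $(a^*,r)$ is a Poisson pair. Its sum rate is $\Phi_{[K]}(a^*)$. Now apply (8) with Lemma 5 or Lemma 6. ∎

## V. Size of the Poisson Region

**Lemma 5.** *The function $\alpha$ is nonincreasing, with limits $1$ at zero and $1-1/e$ at infinity. Each $\Phi_U$ is concave in $y$, and every schedule satisfies*

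$$\Phi_U(\mathbb E\mathbf a)\ge\alpha(s)\,C_U(\mathbf a).$$

The loss is much smaller when many comparable signals share a channel.

**Lemma 6.** *Let $z_1,\dots,z_n\ge0$ have sum $G>0$, and let $\lambda=G/\max_iz_i$. For independent $Z_i\sim\mathrm{Poisson}(1)$,*

$$\mathbb E\log\Big(1+\sum_iZ_iz_i\Big)\ge(1-e^{-\lambda})\log(1+G)-\frac3\lambda.$$

*Proof of Lemmas 5 and 6.* See Appendix C. ∎

Table I lists values of the guaranteed fraction.

**Table I. Values of $\alpha(s)$.**

| Peak SNR $s$ | −10 dB | 0 dB | 10 dB | 20 dB | $\infty$ |
|---|---|---|---|---|---|
| $\alpha(s)$ | 0.959 | 0.827 | 0.719 | 0.680 | 0.632 |

## VI. Limited Number of Decoded APs

We now adopt two rules from [5]. Let $n_m$ be the number of APs transmitting with positive power on channel $m$. If $n_m>\beta$, all rates on that channel are zero. Each AP transmitting on channel $m$ is told $n_m$.

Fix $\delta\in(0,1/2)$, and set $b=2B/\delta$ and $H=3B/\delta$. In step 2 of Algorithm 1, when $l\ge1$, add to the loss the toll

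$$b\,\mathbf 1\{n_m-1+\zeta'\ge\beta\},$$

where $\zeta'\in\{0,1\}$ indicates whether the twin transmits on channel $m$. The losses remain in $[0,H]$.

**Theorem 2.** *Under these rules, let $\mathbf a$ be a schedule that never places more than $\beta$ transmitting APs on a channel, and let it support $r$. The modified algorithm satisfies*

$$J_T\ge\sum_k\big[u_k\big((1-2\delta)\alpha(s)r_k\big)-\mathbb E\langle c_k,\mathbf a_k\rangle\big]-\frac{6KNB}{\delta}\Big(\epsilon+\frac{T_0}{\epsilon^2T}+e^{-\delta^2\beta/2}\Big).$$

*Proof.* See Appendix D. ∎

Suppose that $KN\le\beta M$, as in [5], and that $\beta\ge68$. We may then take $\delta=2\sqrt{(\log\beta)/\beta}$. The exponential term contributes at most $3B/\sqrt{\beta\log\beta}$ per channel, and the fraction tends to $\alpha(s)$ as $\beta$ grows. The theorem thus addresses large $\beta$, where tabulating rewards by the identities of the interferers is out of reach. It gives no useful guarantee for values such as $\beta=2$.

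## VII. Optimality of the Fraction

**Theorem 3.** *Fix a rational $s>0$, an integer $N\ge1$, and $\xi>0$. Consider networks with $L=1$, unit transmit power, gains in $\{0,s\}$, and $h$ uniform over an explicitly given list of matrices. It is NP-hard to distinguish the following cases.*

- *Yes: $C_\Sigma=MB$. This is attained by a joint action that places exactly $KN/M$ APs on each channel and gives all APs the same mean rate.*
- *No: $C_\Sigma\le(\alpha(s)+\xi)MB$.*

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no procedure with polynomial computation per timeslot guarantees on all these networks that*

$$\mathbb E\sum_k\bar R_k\ge(\alpha(s)+4\xi)\,C_\Sigma-\mathrm{poly}(K,M)\,T^{-\nu} \tag{11}$$

*for a constant $\nu>0$. This holds even if the procedure is centralized, is given the list and $T$, and observes all past gains.*

*Proof.* See Appendix E. ∎

In the Yes case, the vector with all entries equal to $MB/K$ belongs to $\mathcal C$. The same argument therefore rules out a larger fraction in Corollary 1(a), even for equal targets. It also applies under any decoding limit $\beta\ge KN/M$, since the Yes allocation respects that limit and overload only reduces rates.

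## VIII. Conclusion

For a single-antenna uplink with ideal SIC and arbitrary bounded fading that is i.i.d. over time, APs observing only their own rates can learn the fraction $\alpha(s)$ of the capacity region. Unless $\mathrm{NP}=\mathrm{RP}$, a coordinator with the full fading law cannot guarantee more in polynomial time. In this worst-case sense, the identity of the interferers need not be ignored, and coordination does not improve the attainable fraction.

The converse uses correlated fading, so larger fractions may be attainable for independent fading or static gains. Small decoding limits, multi-antenna receivers, and the best dependence on $T$ remain open.

## Appendix A: Proof of Lemma 3

Drop the index $k$, and write $i=(m,l)$. Let $\zeta$ indicate a probe, and define

$$\eta=\frac{\epsilon\gamma}H,\qquad \hat\ell_i=\frac{\zeta a_i\ell_i}{\epsilon(x_i+\gamma)}\ge0.$$

Step 2 forms $\tilde x_i=x_ie^{-\eta\hat\ell_i}$ and projects it onto $\mathcal X$ for the divergence

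$$\mathrm{KL}(y\|x)=\sum_i\big(y_i\log(y_i/x_i)-y_i+x_i\big).$$

The projection does not increase $\mathrm{KL}(y\|\cdot)$ for $y\in\mathcal X$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get

$$\mathrm{KL}(y\|x^{t+1})-\mathrm{KL}(y\|x^t)\le\eta\langle\hat\ell^t,y-x^t\rangle+\frac{\eta^2}2\sum_ix_i^t(\hat\ell_i^t)^2.$$

Since $y_i\le1$, we have $\mathrm{KL}(y\|x^1)\le N\log(d/N)$. Moreover, $\mathbb E_t\sum_ix_i\hat\ell_i^2\le dH^2/\epsilon$. Summing over $t$,

$$\mathbb E\sum_t\langle\hat\ell^t,x^t-y\rangle\le\frac{N\log(d/N)}\eta+\frac{\eta dH^2T}{2\epsilon}=\frac{NHT_0}{\epsilon^2}+\frac{\epsilon NHT}2.$$

Finally, $\mathbb E_t\hat\ell_i=\bar\ell_ix_i/(x_i+\gamma)\le\bar\ell_i$. Therefore

$$\langle\bar\ell,x-y\rangle\le\langle\mathbb E_t\hat\ell,x-y\rangle+\gamma dH.$$

Since $\gamma dH=\epsilon NH$, the lemma follows. ∎

## Appendix B: Proof of Lemma 4

Drop the index $k$, and write $\rho^t=\rho(w^t)$. The assumptions on $u$ give a supergradient $w^*\in[0,1]$ at $\bar R$. Projection onto $[0,1]$ is nonexpansive, so

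$$(w^{t+1}-w^*)^2\le(w^t-w^*)^2-2\kappa(w^t-w^*)(R^t-\rho^t)+\kappa^2(NB)^2.$$

Summing over $t$ gives

$$\frac1T\sum_t(w^t-w^*)(R^t-\rho^t)\le NB\Big(\frac\epsilon2+\frac1{2\epsilon T}\Big). \tag{12}$$

By the definitions of $\rho^t$ and $w^*$,

$$u(r)-w^tr\le u(\rho^t)-w^t\rho^t\le u(\bar R)+w^*(\rho^t-\bar R)-w^t\rho^t.$$

Add $w^tR^t$ to both ends, average over $t$, and apply (12). ∎

## Appendix C: Proofs of Lemmas 5 and 6

### A. Proof of Lemma 5

For each integer $n\ge0$, the function $z\mapsto\log(1+n(e^z-1))$ is concave on $[0,\infty)$ and vanishes at zero. Its ratio to $z$ is therefore nonincreasing. Taking $z=\log(1+s)$ and averaging over $n\sim\mathrm{Poisson}(1)$ shows that $\alpha$ is nonincreasing. The ratio is at most $n$. It tends to $n$ at zero and to $\mathbf 1\{n\ge1\}$ at infinity, so dominated convergence gives the limits.

By (3),

$$\Phi_U(y)=\sum_m\mathbb E\int\Big[1-\exp\Big(-\sum_{k\in U,\,l}y_k(m,l)(1-e^{-\tau g_{k,m,l}})\Big)\Big]\mu(d\tau), \tag{13}$$

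which is concave in $y$. By Jensen's inequality, it suffices to prove the last claim for a deterministic joint action, one channel, and fixed SNRs $z_1,\dots,z_n\in[0,s]$.

With independent $Z_i\sim\mathrm{Poisson}(1)$, define

$$W_j=\mathbb E\log\Big(1+\sum_{i\le j}z_i+\sum_{i>j}Z_iz_i\Big),\qquad \sigma_j=\frac{z_j}{1+\sum_{i<j}z_i+\sum_{i>j}Z_iz_i}.$$

The variable $\sigma_j$ is at most $s$ and is independent of $Z_j$. By the monotonicity of $\alpha$,

$$\begin{aligned}W_j-W_{j-1}&=\mathbb E\big[\log(1+\sigma_j)-\log(1+Z_j\sigma_j)\big]\\&\le(1-\alpha(s))\,\mathbb E\log(1+\sigma_j)\\&\le(1-\alpha(s))\log\Big(1+\frac{z_j}{1+\sum_{i<j}z_i}\Big).\end{aligned}$$

Summing over $j$ gives $W_n-W_0\le(1-\alpha(s))W_n$, that is, $W_0\ge\alpha(s)W_n$. ∎

### B. Proof of Lemma 6

Let $z=\max_iz_i$. Concavity gives $1-e^{-\tau z_i}\ge(z_i/z)(1-e^{-\tau z})$. By (3), the expectation in the lemma is thus at least $\mathbb E\log(1+zS)$, where $S\sim\mathrm{Poisson}(\lambda)$.

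Put $f(0)=0$, and $f(j)=z/(1+zj)$ for $j\ge1$. For $j\ge1$, concavity of the logarithm gives

$$\log(1+zj)\ge\log(1+G)-(\lambda-j)f(j).$$

Hence

$$\mathbb E\log(1+zS)\ge(1-e^{-\lambda})\log(1+G)-\mathbb E[(\lambda-S)f(S)].$$

The last expectation equals $\lambda\,\mathbb E[f(S)-f(S+1)]$. The difference $f(j)-f(j+1)$ is negative at $j=0$. For $j\ge1$, it is at most $\frac1{j(j+1)}\le\frac3{(j+1)(j+2)}$. The bound $\mathbb E\frac1{(S+1)(S+2)}\le\lambda^{-2}$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Obtain $y$ from $\mathbb E\mathbf a$ by moving a fraction $2\delta$ of every entry with $l\ge1$ to the entry $l=0$ of the same channel. This does not increase costs. By the concavity and nonnegativity of $\Phi_U$, and by Lemma 5, the vector $r'=(1-2\delta)\alpha(s)r$ forms a Poisson pair with $y$. The loads $\nu_m=\sum_k\sum_{l\ge1}y_k(m,l)$ satisfy

$$\nu_m\le(1-2\delta)\beta,\qquad \sum_m\nu_m\le KN.$$

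Fix a timeslot and condition on the past. Let $\lambda_m=\mathbb E_tn_m$ and $\omega_m=\Pr_t(n_m\ge\beta)$. Inequality (5) holds for $r'$, with the rates and the vectors $V_k$ that the same moves would produce without the decoding limit. Three corrections are needed.

1. *Lost rates.* A transmitting AP is in overload only if at least $\beta$ others transmit on its channel. This event is independent of its own move and has probability at most $\omega_m$. The expected weighted rate lost on channel $m$ is thus at most $B\lambda_m\omega_m$.

2. *Lost observations.* In overload, (2) gives $v=0$. The conditional mean $V'_k(m,l)$ of $w_kv$ therefore lies between $V_k(m,l)-B\omega_m$ and $V_k(m,l)$, and both means vanish for $l=0$. It follows that
$$\sum_k\langle V_k,y_k-x_k\rangle\le\sum_k\langle V'_k,y_k-x_k\rangle+B\sum_m\omega_m\nu_m.$$

3. *Tolls.* Given the move of an AP transmitting on $m$, the variable $n_m-1+\zeta'$ has the law of an unconditioned $n_m$. Its mean toll is thus $b\omega_m$, and
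$$\sum_k\langle V'_k,y_k-x_k\rangle=\sum_k\langle\bar\ell_k,x_k-y_k\rangle+\sum_k\langle c_k,y_k-x_k\rangle+b\sum_m\omega_m(\nu_m-\lambda_m).$$

Consequently, (10) holds for $r'$ and the actual rates, with the following term added on the right:

$$\sum_m\omega_m\big[(b+B)\nu_m-(b-B)\lambda_m\big]. \tag{14}$$

If $\lambda_m\ge(1-\delta)\beta$, the bracket is nonpositive, because $(2+\delta)(1-2\delta)\le(2-\delta)(1-\delta)$. Otherwise, since $n_m$ is a sum of independent Bernoulli variables, the Chernoff bound gives

$$\omega_m\le e^{\delta\beta}(1-\delta)^\beta\le e^{-\delta^2\beta/2}.$$

Thus (14) is at most $3KNB\,e^{-\delta^2\beta/2}/\delta$. Applying Lemma 3 with $H=3B/\delta$, and Lemma 4, bounds the total error by

$$KNB\Big[\frac{3\epsilon}2+\frac1{2\epsilon T}+\frac3\delta\Big(\frac{3\epsilon}2+\frac{T_0}{\epsilon^2T}+e^{-\delta^2\beta/2}\Big)\Big].$$

For $\delta<1/2$, this is at most the stated error. ∎

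## Appendix E: Proof of Theorem 3

We use the following result [12, Proposition 3.2]. For every integer $q\ge2$ and every $\delta_0>0$, there is a constant $F$ for which the following problem is NP-hard. The input is a regular $q$-uniform hypergraph $(\mathcal V,\mathcal H)$, a label set $\mathbb Z_A$, and maps $\pi_{e,p}:\mathbb Z_A\to[F]$ for $p\in e\in\mathcal H$. One must distinguish two cases.

- *Yes:* there is a labeling $\mathrm{lab}:\mathcal V\to\mathbb Z_A$ such that, in every edge $e$, the $q$ values $\pi_{e,p}(\mathrm{lab}(p))$ are all equal.
- *No:* under every labeling, at most a fraction $\delta_0$ of the edges have two distinct vertices with equal values.

### A. Construction

The APs are the pairs $(p,j)\in\mathcal V\times\mathbb Z_A$. The channels are the pairs $(i,n)\in\mathbb Z_A\times[N]$. Thus $KN/M=|\mathcal V|$.

A fading state consists of a uniform edge $e$ and a uniform map $\phi:[F]\to e$. AP $(p,j)$ has gain $s$ on channel $(i,n)$ if

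$$p\in e\quad\text{and}\quad\phi\big(\pi_{e,p}(i+j)\big)=p,$$

and gain zero otherwise. There are $|\mathcal H|q^F$ states, so the construction has polynomial size.

Fix any joint action. For a channel $m=(i,n)$, define the lists

$$S_m(p)=\{i+j:\ (p,j)\text{ transmits on }m\},\qquad \lambda_{m,e}=\frac1q\sum_{p\in e}|S_m(p)|.$$

Given $e$, the number $X$ of APs received with nonzero power on channel $m$ has mean $\lambda_{m,e}$. The conditional sum rate of that channel is therefore at most $\log(1+s\lambda_{m,e})$. By regularity, the mean of $\lambda_{m,e}$ over uniform $(m,e)$ is at most $KN/(M|\mathcal V|)=1$. Jensen's inequality now gives $C_\Sigma\le MB$ in every instance.

### B. The Yes Case

Let AP $(p,j)$ transmit on the $N$ channels $(\mathrm{lab}(p)-j,n)$, $n\in[N]$. Every channel then carries one AP for each vertex $p$, with $S_m(p)=\{\mathrm{lab}(p)\}$.

In state $(e,\phi)$, the vertices of $e$ share a projected value $f$. Exactly one AP per channel is received, namely the one belonging to the vertex $\phi(f)$. The sum rate is $MB$, and regularity gives every AP the same mean rate.

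### C. The No Case

Fix $\Lambda>1$, and divide the pairs $(m,e)$ into three classes. We bound the contribution of each class to the mean rate per channel.

*Heavy pairs* are those with $\lambda_{m,e}>\Lambda$. Since $\log(1+s\lambda)/\lambda$ is decreasing and the mean of $\lambda_{m,e}$ is at most one, they contribute at most $\log(1+s\Lambda)/\Lambda$.

*Consistent pairs* are those that are not heavy and in which two distinct vertices of $e$ have list entries with the same projected value. For fixed $m$, label each vertex uniformly from its list, or arbitrarily if the list is empty. Each consistent edge then has two vertices with equal values with probability at least $(q\Lambda)^{-2}$. Hence at most a fraction $\delta_0q^2\Lambda^2$ of the edges are consistent. These pairs contribute at most $\delta_0q^2\Lambda^2\log(1+s\Lambda)$.

*In each remaining pair*, all list entries projecting to a given $f\in[F]$ belong to one vertex. Let $n_f$ be their number. Then $X=\sum_fn_f\zeta_f$, where the $\zeta_f$ are independent $\mathrm{Bernoulli}(1/q)$ variables and $\sum_fn_f=q\lambda_{m,e}$. Put $z=1-e^{-\tau s}$. Jensen's inequality and the bound $1-z/q\ge e^{-z/(q-1)}$ give

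$$\mathbb Ee^{-\tau sX}\ge\prod_f(1-z/q)^{n_f}\ge\exp\Big(-\frac{q\lambda_{m,e}}{q-1}\,z\Big).$$

Let $\psi(\lambda)=\mathbb E\log(1+s\,\mathrm{Poisson}(\lambda))$. By (3), the conditional rate is at most $\psi(q\lambda_{m,e}/(q-1))$. As in (13), $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=\alpha(s)B$. These pairs therefore contribute at most $\frac q{q-1}\alpha(s)B$.

Altogether,

$$\frac{C_\Sigma}M\le\frac q{q-1}\alpha(s)B+\frac{\log(1+s\Lambda)}\Lambda+\delta_0q^2\Lambda^2\log(1+s\Lambda).$$

Choose $q$ and $\Lambda$ large, and then $\delta_0$ small, depending only on $s$ and $\xi$. The right side is then at most $(\alpha(s)+\xi)B$.

### D. Consequence for Learning

Suppose that a procedure satisfies (11). Simulate it for a polynomial number $T$ of timeslots, chosen so that the error term is at most $\xi MB$. For each joint action $a^t$ that it plays, compute $z_t=C_{[K]}(a^t)/(MB)\in[0,1]$ from the list of states.

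Each action is independent of the current fading. In the Yes case we therefore have $\mathbb E\max_tz_t\ge\alpha(s)+3\xi$, so $\max_tz_t\ge\alpha(s)+2\xi$ with probability at least $\xi$. In the No case, $z_t\le\alpha(s)+\xi$ always. Constant precision suffices to separate these two outcomes. Repeating the simulation gives a polynomial-time test with one-sided error for an NP-hard problem, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
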